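# Online PCA on Every Time Window

Claude

*Autonomous unpublished manuscript*

***Abstract*—In online Principal Component Analysis (PCA), the columns of a matrix $A$ arrive in sequence, and each must immediately receive a low dimensional embedding that is never revised. Bhaskara, Lattanzi, Vassilvitskii and Zadimoghaddam showed that $O(kL^4/\epsilon^2)$ dimensions suffice to reconstruct $A$ by an isometry, with error at most $1+\epsilon$ times the best rank-$k$ error plus $\epsilon\xi$. Here $\xi$ is a target error and $L=\log(\|A\|_F^2/\xi)$.**

**We give a deterministic algorithm that uses $O(kL/\epsilon^2)$ dimensions and competes, on *every interval* of columns, with the best rank-$k$ approximation of that interval. The factor is $1+\epsilon$ when the embedded interval is truncated to its own top $k$ components, and $2+\epsilon$ without truncation. We prove that the constant $2$ cannot be lowered unless the dimension is exponential in $L$. We also show that for $k\ge2$, every factor $C\ge3$ and large $L$, the optimal dimension is $\Theta(kL/\log C)$, with or without randomization.**

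***Keywords*—low rank approximation; online algorithms; sliding windows**

## I. Introduction

PCA replaces the columns of a data matrix $A\in\mathbb R^{d\times n}$ by short vectors with nearly the same geometry. It finds $Y\in\mathbb R^{k\times n}$ and a matrix $\Phi$ with orthonormal columns that minimize $\|A-\Phi Y\|_F^2$. The minimum is
$$\tau(A):=\|A-A^{(k)}\|_F^2,$$
where $A^{(k)}$ is a best rank-$k$ approximation of $A$. Since $\Phi$ preserves lengths and angles, tasks such as clustering and visualization can work directly with $Y$.

*Online model.* When the data arrive over time, each embedding is passed on as soon as it is computed. A later user often needs only part of the history, such as last week's points, and the relevant directions may differ from one period to another. An error bound proportional to $\tau(A)$ says little about a period whose own optimal error is much smaller. We therefore ask for one embedding that is accurate on all periods.

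**Definition I.1** (Online PCA on windows). *The columns $a_1,a_2,\dots$ of $A$ arrive in order. After seeing $a_t$, the algorithm irrevocably outputs $y_t\in\mathbb R^r$, where $r\le d$. A* window *is an interval $I=[s,t]$ of indices, and $A_I,Y_I$ are the corresponding submatrices. The error on $I$ is*
$$\operatorname{err}(I)=\min_{\Phi\in\mathbb R^{d\times r},\ \Phi^T\Phi=\mathrm{Id}}\|A_I-\Phi Y_I\|_F^2 .$$
*Given $k,\xi,L$, an algorithm is* $C$-competitive on windows *if*
$$\mathbb E\operatorname{err}(I)\le C\,(\tau(A_I)+\xi)$$
*for every input with $\|A\|_F^2\le2^L\xi$ and every window $I$.*

The usual online PCA problem concerns the single window $[1,n]$.

*Online embeddings vs. sliding window sketches.* A sliding window algorithm may keep several unrelated summaries and choose among them when a query arrives. Here each column is embedded once, and that vector has to serve in all the windows containing it.

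*Prior work.* Boutsidis et al. [4] introduced online PCA and obtained additive error $\epsilon\|A\|_F^2$. The main theorem of Bhaskara et al. [1, Theorem I.3] gives a relative bound. With probability $1-\delta$, and in dimension $O(k\epsilon^{-2}(L+\log(1/\delta))^4)$, their algorithm achieves
$$\operatorname{err}([1,n])\le(1+\epsilon)\,\tau(A)+\epsilon\xi. \tag{1}$$

That algorithm projects each column onto a subspace that only grows. No algorithm of this kind handles windows in small dimension. On $n$ long, mutually orthogonal columns, the windows of length one force the subspace to capture most of every column. Its dimension is then $\Omega(n)$, which can be exponential in $L$.

### A. Our contributions

*1) An embedding for all windows:*

**Theorem I.2.** *Let $k,L\ge1$ be integers, and let $\xi>0$ and $\epsilon\in(0,1]$. There is a deterministic online algorithm with the following properties.*

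1) *The dimension is $r=O(kL/\epsilon^2)$.*
2) *Each column takes time $O(dr+r^3)$, and the memory is $O(dr)$.*
3) *For every window $I$ with $\tau(A_I)\le2^L\xi$, there is a $\Phi$ with orthonormal columns such that*
$$\|A_I-\Phi\,(Y_I)^{(k)}\|_F^2\le(1+\epsilon)\,\tau(A_I)+\epsilon\xi, \tag{2}$$
$$\|A_I-\Phi\,Y_I\|_F^2\le(2+\epsilon)\,\tau(A_I)+\epsilon\xi. \tag{3}$$

Under the hypothesis $\|A\|_F^2\le2^L\xi$ of [1], part 3 covers all windows. Compared with [1], the dependence on $L$ drops from quartic to linear, and there is no failure probability. Inequality (2) says that ordinary PCA, run on the stored embeddings of any window, produces a near-optimal embedding of that window in exactly $k$ dimensions. Both bounds also hold under any time decay chosen in hindsight (Corollary III.4).

Theorem I.2 does not contain (1) verbatim, because (2) truncates $Y_I$ and (3) has the factor $2+\epsilon$. Theorem I.4 below shows that this difference is forced.

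*The role of $L$.* Our algorithm needs $L$ only to bound the optimal error of the windows of interest. It can therefore run on an unbounded stream.

*2) Optimality:*

**Theorem I.3.** *Let $k\ge2$, $C\ge3$, $L\ge240\log C$ and $d\ge kL$. The smallest dimension in which an online algorithm can be $C$-competitive on windows is $\Theta(kL/\log C)$. The upper bound is deterministic. The lower bound holds for randomized algorithms with unlimited time and memory.*

In particular, for fixed $\epsilon$ the dimension in Theorem I.2 is optimal up to a constant. Lemma VI.1 of [1] gives an $\Omega(L/\log L)$ bound for one sampling rule. Theorem I.3 applies to all algorithms and has no $\log L$ gap. It relies on the window requirement, and makes no claim about the single window $[1,n]$.

**Theorem I.4.** *Let $C\ge1$, $\gamma\in(0,1)$, $n=\lfloor\gamma^22^L/(64C)\rfloor$ and $d\ge n$. Suppose that, on all inputs with $\|A\|_F^2\le2^L\xi$, an algorithm has expected error at most $C\xi$ on each single column, and at most $(2-\gamma)\tau(A)+C\xi$ on the whole matrix. Then $r\ge\gamma^2n/8$.*

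So the required dimension is linear in $L$ for every fixed factor above $2$, and exponential in $L$ for every fixed factor below $2$. We leave open the optimal dependence on $\epsilon$.

### B. Related work

Braverman et al. [6] study linear algebra in both the online and the sliding window models. Their formulation of online PCA allows an arbitrary matrix in place of $\Phi$. They state the dimension $O(k\epsilon^{-2}(\log n+\log\kappa)^4)$, where $\kappa$ is a condition number of the stream, and they select $O(k\epsilon^{-1}\log n\log^2\kappa)$ vectors for online subset selection. Their sliding window algorithms maintain summaries rather than irrevocable embeddings. The same is true of the covariance sketches in [17], [19].

If arbitrary linear reconstruction is allowed, a random projection to $O(k/\epsilon)$ dimensions handles any fixed window with constant probability [7], [16]. Random projections do not give relative error under isometric reconstruction, since they distort the dominant directions.

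Karnin and Liberty [14] study online PCA in the spectral norm. Woodruff and Zhou [18] bound the total movement of a near-optimal subspace. In online learning, guarantees on all intervals are known as adaptive regret [9], [13]. We know of no earlier guarantee on all windows for irrevocable embeddings with isometric reconstruction.

### C. Overview of techniques

*One coordinate system for many sketches.* We maintain an isometry $\Phi_t:\mathbb R^r\to\mathbb R^d$ and a collection of Frequent Directions sketches [12], [15] of the *output* vectors. If the ranks of the sketches sum to less than $r$, some direction of $\mathbb R^r$ is used by none of them. We redefine $\Phi_t$ on that direction so that it represents the new column exactly. An exact identity (Lemma II.1) then bounds the reconstruction error on the columns of each sketch by the mass that this sketch has discarded.

*Choosing the sketches.* For each scale of error, we cut the stream into segments and retain the last two. This gives a constant factor. The pattern is familiar from sliding window algorithms [10], and is closest to the scheme of Borassi et al. [3] for clustering. To reach (2) and (3) we use two granularities. This preserves the cost of every rank-$k$ projection, a notion taken from [8], [11].

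*The lower bound.* Suppose we present orthogonal blocks of columns with decreasing weights. Any two of them may later be repeated with a large weight, so their embeddings must be nearly orthogonal. With a constant ratio between weights, however, "nearly" means only constant accuracy, and many nearly orthogonal vectors fit in few dimensions. Increasing the ratio enough to prevent this loses a factor $\log L$.

We avoid that loss by presenting a random half of the blocks again, then a random half of those, and so on. The required accuracy improves geometrically from round to round. This is affordable because the rounds shrink geometrically. A decoupling argument carries orthogonality from the last round back to the first.

## II. Notation and preliminaries

Logarithms are to base $2$. We write $\|\cdot\|_2$ for the spectral norm and $\|\cdot\|_*$ for the sum of the singular values. An *isometry* is a matrix with orthonormal columns. A *$k$-projection* is an orthogonal projection $\Pi$ of rank $k$, and $\Pi^\perp=\mathrm{Id}-\Pi$. Thus $\tau(M)=\min_\Pi\|\Pi^\perp M\|_F^2$.

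Running times count exact arithmetic operations, with an eigendecomposition charged cubic time. In the upper bounds we assume that $d$ exceeds the stated dimension $r$. Otherwise the algorithm outputs $a_t$ itself.

### A. Sketches and the embedding step

A *sketch of size $p$*, where $k<p\le r$, consists of a positive semidefinite $r\times r$ matrix $T$ of rank less than $p$ and a *counter* $\Delta$. Both start at zero. To *feed* it a vector $y$, we apply the Frequent Directions update [15]. Let $M=T+yy^T$, let $\delta$ be the $p$th largest eigenvalue of $M$, and let $Q$ be the projection onto the range of $M$. Set
$$T\leftarrow M-\delta Q,\qquad \Delta\leftarrow\Delta+\delta .$$
The new $T$ is again positive semidefinite of rank less than $p$. If $\delta>0$, then $Q$ has rank exactly $p$.

Our algorithms keep a *store* of sketches whose sizes sum to at most $r$. They start from an arbitrary isometry $\Phi_0\in\mathbb R^{d\times r}$, and differ only in line 5 below.

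**Algorithm 1** Embedding the column $a_t$

1. Find a unit vector $v\in\mathbb R^r$ with $Tv=0$ for every stored $T$.
2. Let $u$ be the normalized component of $a_t$ orthogonal to $\Phi_{t-1}(v^\perp)$. If that component is zero, let $u=\Phi_{t-1}v$.
3. Set $\Phi_t=\Phi_{t-1}(\mathrm{Id}-vv^T)+uv^T$.
4. Output $y_t=\Phi_t^Ta_t$.
5. Update the store by creating sketches, feeding $y_t$ to some sketches, and deleting others.

The vector $v$ exists because the stored ranks sum to less than $r$. The matrix $\Phi_t$ is an isometry whose range contains $a_t$. Hence
$$a_t=\Phi_ty_t,\qquad \Phi_tT=\Phi_{t-1}T\ \text{ for every $T$ stored at the start of step $t$.} \tag{4}$$
With the sketches kept in factored form, a step takes time $O(dr+r^3)$ and the memory is $O(dr)$.

### B. Key lemma

Part 1 of the next lemma is the analogue of the usual Frequent Directions bound [12]. Parts 2 and 3 compare the input with its reconstruction at a later time.

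**Lemma II.1.** *Suppose a sketch of size $p$ has been fed exactly the vectors $y_j$ for $j$ in an interval $J$, and has been in the store from its creation until step $t\ge\max J$. Let $\Delta$ be its counter, and let $B_J=\Phi_tY_J$. For every $k$-projection $\Pi$:*

1) $\|\Pi^\perp A_J\|_F^2\ge(p-k)\Delta$;
2) $\big|\,\|\Pi^\perp A_J\|_F^2-\|\Pi^\perp B_J\|_F^2\,\big|\le k\Delta$;
3) $\|A_J-B_J\|_2^2\le4\Delta$ *and* $\|A_J-B_J\|_F^2\le4p\Delta$.

*Proof:* Let $T_j$ be the sketch after step $j$, with $T_j=0$ before its creation. For $j\in J$, the update gives
$$y_jy_j^T=T_j-T_{j-1}+\delta_jQ_j.$$
Let $R_j=\begin{pmatrix}\Phi_j\\ \Phi_t\end{pmatrix}$. By (4), the vector $R_jy_j$ is $a_j$ stacked on $\Phi_ty_j$. Also by (4), $R_jT_{j-1}R_j^T=R_{j-1}T_{j-1}R_{j-1}^T$ for all $j\le t$. Multiply the update by $R_j$ on the left and $R_j^T$ on the right, and sum over $j\in J$. The terms involving $T$ telescope, leaving
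$$\begin{pmatrix}A_J\\B_J\end{pmatrix}\begin{pmatrix}A_J\\B_J\end{pmatrix}^T=R_tT_tR_t^T+\sum_{j\in J}\delta_jR_jQ_jR_j^T .$$
With $S=\Phi_tT_t\Phi_t^T$, this yields
$$A_JA_J^T=S+\sum_j\delta_j\Phi_jQ_j\Phi_j^T,\qquad B_JB_J^T=S+\sum_j\delta_j\Phi_tQ_j\Phi_t^T, \tag{5}$$
$$(A_J-B_J)(A_J-B_J)^T=\sum_j\delta_j(\Phi_j-\Phi_t)Q_j(\Phi_j-\Phi_t)^T. \tag{6}$$

When $\delta_j>0$, the matrices it multiplies in (5) are projections of rank $p$. The trace of such a projection against $\Pi^\perp$ lies in $[p-k,p]$. So both $\|\Pi^\perp A_J\|_F^2$ and $\|\Pi^\perp B_J\|_F^2$ equal $\operatorname{tr}(\Pi^\perp S)\ge0$ plus a number in $[(p-k)\Delta,\,p\Delta]$. This proves parts 1 and 2.

In (6), each $\delta_j$ multiplies a positive semidefinite matrix of norm at most $4$ and rank at most $p$. This proves part 3. ∎

## III. Online PCA on windows

We first prove a constant factor bound, which also gives the trade-off in Theorem I.3. Section III-B refines it to prove Theorem I.2.

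### A. Constant approximation algorithm

**Theorem III.1.** *Let $p>k$ be an integer and let $\beta\ge2$. There is a deterministic online algorithm of dimension $r=2p(1+\lceil L/\log\beta\rceil)$ such that every window $I=[s,t]$ with $\tau(A_I)\le2^L\xi$ satisfies*
$$\|A_I-\Phi_tY_I\|_2^2\le\frac{8\beta}{p-k}(\tau(A_I)+\xi),\qquad \|A_I-\Phi_tY_I\|_F^2\le\frac{8\beta p}{p-k}(\tau(A_I)+\xi).$$

*1) Outline and description of the algorithm:* The following procedure cuts the stream into consecutive *segments*. Each segment has a sketch of size $p$ whose counter is at most $\lambda$. The latest segment is called *open*, and initially it is empty.

**Algorithm 2** Procedure Segment$(p,\lambda)$, on receiving $y_t$

1. Tentatively feed $y_t$ to the sketch of the open segment.
2. If its counter is at most $\lambda$, accept the update and add $t$ to the segment.
3. Otherwise undo the update and close the segment. Open a new segment $\{t\}$, and feed $y_t$ to a new sketch.

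Since $p\ge2$, the new sketch in line 3 has counter zero. For Theorem III.1, we run this procedure for each threshold
$$\lambda=\frac{\beta^i\xi}{p-k},\qquad 0\le i\le\lceil L/\log\beta\rceil.$$
For each threshold we store the sketches of the latest two segments.

*2) Analysis:*

**Lemma III.2.** *Suppose that a window $I$ meets the segments $J_0,\dots,J_q$ of Segment$(p,\lambda)$. Then*
$$q\le1+\frac{2\tau(A_I)}{(p-k)\lambda}.$$
*If $\tau(A_I)\le(p-k)\lambda$, then $q\le1$.*

*Proof:* Let $\Pi$ be an optimal $k$-projection for $A_I$. For $1\le i<q$, let $J_i^+\subseteq I$ consist of $J_i$ and the first index of $J_{i+1}$. The tentative update that closed $J_i$ produced a sketch of $J_i^+$ with counter above $\lambda$. Lemma II.1 applies to that tentative sketch, and gives
$$\|\Pi^\perp A_{J_i^+}\|_F^2>(p-k)\lambda.$$
This proves the second claim. The first follows by summing over $i$, since no index lies in more than two of the sets $J_i^+$. ∎

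*Proof of Theorem III.1:* Take the smallest threshold with $(p-k)\lambda\ge\tau(A_I)$. Then $(p-k)\lambda\le\beta(\tau(A_I)+\xi)$. By Lemma III.2, at time $t$ the window lies within the latest two segments for this threshold. Both squared norms are subadditive over sets of columns, and neither increases when columns are removed. Part 3 of Lemma II.1 therefore bounds them by $8\lambda$ and $8p\lambda$, respectively. ∎

*Remark.* Take $\beta=2$ and $p=k+\lceil16k/\epsilon\rceil$, and let $\Pi$ be optimal for $A_I$. Then
$$\|A_I-\Pi\Phi_tY_I\|_F^2\le\tau(A_I)+k\|A_I-\Phi_tY_I\|_2^2\le(1+\epsilon)\tau(A_I)+\epsilon\xi.$$
So $O(kL/\epsilon)$ dimensions suffice for all windows if the reconstruction map may be any contraction. In particular, this holds in the formulation of [6].

### B. A $(1+\epsilon)$ approximation

*1) Main idea:* Part 2 of Lemma II.1 is very accurate, but it applies only to a sketch whose columns all lie in the window. We make the segments so fine that the one cut by the start of the window is negligible. Fine segments are numerous, so we give them small sketches. We cover most of the window with larger sketches, each spanning many segments.

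*2) Formal description of the algorithm:* Let $m=\lceil180/\epsilon\rceil$.

**Algorithm 3** Maintaining the store for Theorem I.2

For each scale $\theta\in\{\xi,2\xi,\dots,2^L\xi\}$:

1. Run Segment$(2k,\lambda)$ with $\lambda=\theta/(km^2)$.
2. Group its segments, in order, into *epochs* of $m$ segments each. Give each epoch a sketch of size $k(m+1)$, and feed that sketch every output vector of the epoch.
3. Store the sketches of the latest $2m^2+2$ segments and the latest $2m+1$ epochs.

The sizes of the stored sketches sum to at most
$$r=(L+1)\big[\,2k(2m^2+2)+k(m+1)(2m+1)\,\big]=O(kL/\epsilon^2).$$

*3) Analysis:*

**Lemma III.3.** *Let $I=[s,t]$ satisfy $\tau(A_I)\le2^L\xi$. Put $B=\Phi_tY$ and $\eta=36/m$. For every $k$-projection $\Pi$,*
$$\big|\,\|\Pi^\perp B_I\|_F^2-\|\Pi^\perp A_I\|_F^2\,\big|\le\eta\,(\|\Pi^\perp A_I\|_F^2+\xi), \tag{7}$$
$$\|\Pi(A_I-B_I)\|_F^2\le\eta\,(\|\Pi^\perp A_I\|_F^2+\xi). \tag{8}$$

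*Proof:* Write $x=\|\Pi^\perp A_I\|_F^2$. Take the smallest scale $\theta\ge\tau(A_I)$, so that $\theta\le2x+\xi$. At time $t$, let $J_0,\dots,J_q$ be the segments of this scale that meet $I$. Lemma III.2 gives $q\le2m^2+1$, so all their sketches are stored. At most $\lceil q/m\rceil\le2m+1$ epochs have begun after $J_0$, so their sketches are stored too.

Split $I$ into three parts:

- $I_0=I\cap J_0$;
- $I_1$, the union of the later segments in the epoch of $J_0$;
- $I_2$, the union of the later epochs.

We bound the contribution of each part using Lemma II.1 and the inequality $\|\Pi M\|_F^2\le k\|M\|_2^2$.

On $I_0$, part 3 of that lemma gives $\|A_{I_0}-B_{I_0}\|_F^2\le8k\lambda=8\theta/m^2$. The contribution to the left side of (7) is thus at most
$$\frac{2\sqrt{8\theta x}}{m}+\frac{8\theta}{m^2}\le\frac{x+16\theta}{m}.$$
The contribution to (8) is at most $4k\lambda$.

The set $I_1$ consists of at most $m-1$ segments, whose counters sum to at most $(m-1)\lambda$. By parts 2 and 3, it contributes at most $km\lambda=\theta/m$ to (7), and at most $4k(m-1)\lambda$ to (8).

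By part 1, the counters of the epochs in $I_2$ sum to at most $x/(km)$. So $I_2$ contributes at most $x/m$ to (7), and at most $4x/m$ to (8).

The totals are $(2x+17\theta)/m$ for (7) and $4(x+\theta)/m$ for (8). Both are at most $36(x+\xi)/m$. ∎

*Proof of Theorem I.2:* It remains to prove part 3. Write $\tau=\tau(A_I)$, and note that $\eta\le\epsilon/5\le1/5$. Applying (7) to an optimal projection for $A_I$ gives
$$\tau(Y_I)+\xi=\tau(B_I)+\xi\le(1+\eta)(\tau+\xi). \tag{9}$$

Let $P$ be a $k$-projection of $\mathbb R^r$ with $PY_I=(Y_I)^{(k)}$. Put $\Pi=\Phi_tP\Phi_t^T$ and $x=\|\Pi^\perp A_I\|_F^2$. Then $\Pi B_I=\Phi_t(Y_I)^{(k)}$ and $\|\Pi^\perp B_I\|_F^2=\tau(Y_I)$. By (7), we have $(1-\eta)(x+\xi)\le\tau(Y_I)+\xi$. Combining this with (8) and (9),
$$\begin{aligned}\|A_I-\Phi_t(Y_I)^{(k)}\|_F^2+\xi&=x+\|\Pi(A_I-B_I)\|_F^2+\xi\\&\le\frac{(1+\eta)^2}{1-\eta}(\tau+\xi)\le(1+4\eta)(\tau+\xi).\end{aligned} \tag{10}$$

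Now consider the two isometries $\Phi_\pm=\Phi_t(P\pm P^\perp)$. Both agree with $\Phi_t$ on $(Y_I)^{(k)}$, so both satisfy (2). By the parallelogram law, (9) and (10),
$$\frac12\sum_\pm\|A_I-\Phi_\pm Y_I\|_F^2=\|A_I-\Phi_t(Y_I)^{(k)}\|_F^2+\tau(Y_I)\le2\tau+5\eta(\tau+\xi).$$
Hence one of them satisfies (3). ∎

**Corollary III.4** (Time decay). *Let $I=[s,t]$ be as in Theorem I.2, and let $0\le w_s\le\dots\le w_t\le1$. Part 3 of the theorem remains true after the $j$th columns of $A$ and $Y$ are multiplied by $\sqrt{w_j}$ for each $j\in I$.*

*Proof:* The vector $w$ is a nonnegative combination of the indicators of the windows $[s',t]\subseteq I$, with coefficients summing to at most $1$. Lemma III.3 uses the same $\Phi_t$ for all these windows. Summing its bounds shows that (7) and (8) hold for the weighted matrices. The preceding proof used nothing else. ∎

## IV. Tightness of our results

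### A. The dimension

The upper bound in Theorem I.3 follows from Section III. For $3\le C<32$, use Theorem I.2 with $\epsilon=1$. For $C\ge32$, use Theorem III.1 with $p=2k$ and $\beta=C/16$.

For the lower bound, we measure how far a matrix $G$ with $q$ columns is from an isometry by its *defect*
$$f(G)=\frac1q\,\|G^TG-\mathrm{Id}\|_* .$$
For a random matrix with $q$ columns, let $\rho(G)=(\mathbb E\|G\|_F^2/q)^{1/2}$. This quantity satisfies the triangle inequality. We need two facts, proved in Section V.

**Lemma IV.1.** *For random matrices $G,H$ of the same shape,*
$$\mathbb Ef(G)\le\mathbb Ef(H)+\rho(G-H)\,(\rho(G)+\rho(H)).$$

**Lemma IV.2.** *Let $G$ consist of an even number $N\ge4$ of blocks of columns, all of the same width. Let $G_X$ consist of a uniformly random half of the blocks. Then $f(G)\le5\,\mathbb Ef(G_X)$.*

*Proof of the lower bound in Theorem I.3:* Let $b=\lfloor k/2\rfloor$. Let $N=2^h$ be the largest power of two not exceeding $L/(60\log C)$, so that $h\ge2$. Fix $E_1,\dots,E_N\in\mathbb R^{d\times b}$ whose $bN$ columns are orthonormal. Put
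$$\eta_j=10^{-(j+3)},\qquad K_j=\frac{3C}{\eta_j^2},\qquad M=\xi\prod_{j=0}^{h-2}K_j^{N/2^j}.$$

*The input.* To present block $i$ with *mass* $\mu$ means to present the columns of $\sqrt{\mu/b}\,E_i$. Let $X_0=\{1,\dots,N\}$, and let $X_{j+1}$ be a uniformly random half of $X_j$. Thus $|X_{h-1}|=2$.

In round $j=0,\dots,h-2$, present the blocks of $X_j$ in increasing order. The very first block has mass $M$. After each block of round $j$, divide the current mass by $K_j$. At the end of these rounds the current mass equals $\xi$. In the final round $h-1$, present both blocks of $X_{h-1}$ with mass $M$.

The total mass is at most $4M$. Hence
$$\log\frac{\|A\|_F^2}{\xi}\le2+\sum_{j\ge0}\frac N{2^j}\log K_j=2+N\big(2\log(3C)+8\log100\big)\le60N\log C\le L,$$
and the input is admissible.

Run an algorithm that is $C$-competitive on windows. Let $G_{j,i}\in\mathbb R^{r\times b}$ be its output on block $i$ in round $j$, divided by the factor $\sqrt{\mu/b}$ of that presentation. Let $G_j=[G_{j,i}]_{i\in X_j}$. Let $i^*$ be a uniformly random element of $X_{h-1}$, and put $Z=G_{h-1,i^*}$.

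*The final round is nearly isometric.* The window formed by this round has rank $2b\le k$, so its expected error is at most $C\xi$. Since $M\ge\xi K_{h-2}^4\ge\xi K_{h-1}$, an optimal isometry $\Phi$ for this window satisfies
$$\rho\big([E_i]_{i\in X_{h-1}}-\Phi G_{h-1}\big)\le\sqrt{C\xi/M}\le\eta_{h-1}.$$
Applying $\Phi$ changes neither $f$ nor $\rho$. Lemma IV.1 therefore gives
$$\rho(G_{h-1})\le2,\qquad \mathbb Ef(G_{h-1})\le3\eta_{h-1}. \tag{11}$$

*All copies of block $i^*$ are embedded alike.* Fix $j\le h-2$, and condition on the input and on $i^*$. Let $\mu$ be the mass of block $i^*$ in round $j$. Let $I$ be the window that starts with this presentation and runs to the end of the input.

The two final blocks span at most $k$ dimensions, and their span contains the first block of $I$. The remaining blocks of $I$ have total mass at most $2\mu/K_j$. Also $\xi\le\mu/K_j$. Thus
$$\mathbb E\operatorname{err}(I)\le 3C\mu/K_j=\eta_j^2\mu .$$
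Let $\Phi$ be optimal for $I$. Since $M\ge\mu$, both $\|E_{i^*}-\Phi G_{j,i^*}\|_F^2$ and $\|E_{i^*}-\Phi Z\|_F^2$ are at most $b\operatorname{err}(I)/\mu$. Removing the conditioning and using the triangle inequality, we obtain
$$\rho(G_{j,i^*}-Z)\le2\eta_j,\qquad \rho(G_{j,i^*})\le2. \tag{12}$$
By (11), these bounds also hold for $j=h-1$.

*From one round to the previous one.* For $j\le h-2$, let $G_j'=[G_{j,i}]_{i\in X_{j+1}}$. Because the algorithm is online, $G_j'$ and $G_{j+1}$ are determined by its random bits and $X_0,\dots,X_{j+1}$. Given these, $i^*$ is uniform in $X_{j+1}$. So (12) implies that $\rho(G_j')\le2$, that $\rho(G_{j+1})\le2$, and that
$$\rho(G_j'-G_{j+1})=\rho(G_{j,i^*}-G_{j+1,i^*})\le2\eta_j+2\eta_{j+1}\le3\eta_j.$$
Moreover, given the random bits and $X_0,\dots,X_j$, the matrix $G_j$ is fixed and $X_{j+1}$ is a uniform half of $X_j$. Lemmas IV.2 and IV.1 now give
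$$\mathbb Ef(G_j)\le5\,\mathbb Ef(G_j')\le5\,\mathbb Ef(G_{j+1})+60\eta_j.$$
Unrolling this recurrence and using (11),
$$\mathbb Ef(G_0)\le60\sum_{j\ge0}5^j\eta_j=0.12 .$$

The matrix $G_0$ has $bN$ columns and rank at most $r$, so $f(G_0)\ge1-r/(bN)$. Since $b\ge k/3$ and $N\ge L/(120\log C)$, we conclude that
$$r\ge\frac{bN}2\ge\frac{kL}{720\log C}.\qquad∎$$

### B. The factor two

*Proof of Theorem I.4:* Assume $n\ge1$, and rescale so that $C\xi=\gamma^2/64$. Let $A$ consist of $n$ orthonormal columns. Then $\|A\|_F^2=n\le2^L\xi$.

The error on the single column $t$ is at least $(\|y_t\|-1)^2$. Therefore
$$\mathbb E\|y_t\|^2\ge(1-\gamma/8)^2\ge1-\gamma/4.$$
Every isometry $\Phi\in\mathbb R^{d\times r}$ has $\|\Phi^TA\|_F^2\le r$, and so
$$\|A-\Phi Y\|_F^2\ge n+\|Y\|_F^2-2\sqrt r\,\|Y\|_F\ge n+\Big(1-\frac\gamma4\Big)\|Y\|_F^2-\frac{4r}\gamma .$$
The expected error on the whole matrix is thus at least $(2-\gamma/2)n-4r/\gamma$. By hypothesis it is at most $(2-\gamma)(n-1)+\gamma^2/64\le(2-\gamma)n$. Comparing the two bounds gives $r\ge\gamma^2n/8$. ∎

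## V. Proofs of technical lemmas

### A. Proof of Lemma IV.1

Write $G^TG-H^TH=G^T(G-H)+(G-H)^TH$. Since $\|UV\|_*\le\|U\|_F\|V\|_F$, we have
$$\|G^TG-H^TH\|_*\le\|G-H\|_F\,(\|G\|_F+\|H\|_F).$$
Divide by the number of columns, take expectations, and apply the Cauchy–Schwarz inequality. ∎

### B. Proof of Lemma IV.2

We average over random bipartitions, as in the decoupling argument of Bourgain and Tzafriri [5]. View $D=G^TG-\mathrm{Id}$ as an $N\times N$ block matrix, and let $D_0$ be its block diagonal part. Let $D^X$ keep block $(i,j)$ of $D$ when $i$ and $j$ are both in $X$ or both outside $X$, and be zero elsewhere.

Two distinct indices lie on the same side with probability $\pi=(N/2-1)/(N-1)\ge1/3$. Hence
$$\mathbb ED^X=\pi D+(1-\pi)D_0.$$
Passing to the block diagonal part does not increase $\|\cdot\|_*$ (the pinching inequality [2]). So $\|D_0\|_*\le\|D^X\|_*$ for every $X$, and
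$$\|D\|_*\le\frac{2-\pi}{\pi}\,\mathbb E\|D^X\|_*\le5\,\mathbb E\|D^X\|_*.$$
Finally, $X$ and its complement have the same distribution, so $\mathbb E\|D^X\|_*=2\,\mathbb E\|G_X^TG_X-\mathrm{Id}\|_*$. Dividing by the number of columns of $G$ proves the lemma. ∎
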